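# A Martingale-Free Proof of Convergence for Interpolated Successor Feature Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The task vector of a successor feature (SF) model can be fitted by reward regression, by the projected Bellman equation, or by interpolating between them. Anonymous (2026) proved that the interpolated stochastic update converges almost surely below an explicit threshold, using the Borkar–Meyn theorem. We prove the same theorem by summing one inequality and cubing another. The argument needs no differential equation, no martingale theorem, and no separate proof that the iterates are bounded. We also derive both accompanying approximation bounds, with unchanged constants, from one elementary inner-product inequality.

## 1 Introduction

SFs express a Q-function as the inner product of discounted future features with a task vector (Barreto et al., 2017). Anonymous (2026) studies a family of task vector estimators running from reward regression ($\eta=0$) to the projected Bellman equation ($\eta=1$). Its convergence theorem (Theorem 4.5) says that the sampled update converges off-policy when $\eta$ is small enough. A companion result (Proposition 4.2) says that the on-policy error bound improves as $\eta$ grows.

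The original convergence proof delegates the difficult part to Borkar and Meyn (2000). The simplest existing alternative that we know delegates it to Robbins and Siegmund (1971), and hence to the supermartingale convergence theorem. This note shows that neither is needed. Specifically, **i)** we obtain almost-sure convergence directly from the mean-square recursion; **ii)** we prove the stationary error bound without adjoints or auxiliary operator estimates; **iii)** we show that the reversible bound is the same bound after a rescaling.

All proofs are self-contained, and citations serve only as credit. Proposition 4.2, Lemma 4.4 and Theorem 4.5 keep their original numbers.

## 2 Preliminaries

**Notations.** $|\cdot|$: the Euclidean norm; $D$: the diagonal matrix of a state–action distribution $\mu$ with positive entries; $\langle u,v\rangle:=u^\top Dv$ and $\|u\|^2:=\langle u,u\rangle$; $\mathrm{col}(\cdot)$: column space. A matrix $T$ is *nonexpansive* if $\|Tu\|\le\|u\|$ for all $u$.

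**Markov Decision Process.** Fix finite state and action spaces, a transition kernel $\mathcal P$, a reward function $r(s,a,s')$, a discount $\gamma\in(0,1)$ and a policy $\pi$. Let $P$ be the induced transition matrix on state–action pairs, and let $R$ be the vector of expected rewards. With $A:=I-\gamma P$, the Q-function is $Q=A^{-1}R$.

**Successor features.** The feature matrix $\Phi$ has rows $\phi(s,a)^\top$ and $d$ linearly independent columns. The SF matrix $\Psi:=A^{-1}\Phi$ has rows $\psi(s,a)^\top$ and also has rank $d$. A task vector $w\in\mathbb R^d$ gives the estimate $\Psi w$ of $Q$.

**Related Works.** Almost-sure convergence of such recursions is usually proved by the ODE method (Borkar and Meyn, 2000) or by almost-supermartingales (Gladyshev, 1965; Robbins and Siegmund, 1971). Vidyasagar (2022) develops the second route as a simpler substitute for the first. Zhang (2025) formalizes it for linear temporal-difference (TD) learning, and Nguyen et al. (2026) treat other moment assumptions. For polynomial step sizes, Lauand and Meyn (2024) deduce convergence from summable higher moments.

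The closest precedent for our argument is a deterministic lemma of Alber et al. (1998, Proposition 2). It says that a nonnegative sequence $z_k$ with increments $O(\alpha_k)$ tends to zero if $\sum\alpha_kz_k<\infty$ and $\sum\alpha_k=\infty$. Mairal (2013, Lemma A.5) uses a version in stochastic optimization. Orabona (2020) allows the increments to contain a convergent noise series, which is then controlled by a martingale theorem (see Liu and Yuan, 2022). We instead truncate the error at one, which bounds its upward increments without any control of accumulated noise. We then cube it, a discrete version of the device in Tao's (1997) alternative to Barbălat's lemma. The ingredients are classical, and our contribution is to combine them as in Table 1.

Table 1: What each proof of Theorem 4.5 requires once the mean-update matrix is known to be positive definite.

| Proof | Direct computation | Remaining argument |
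|---|---|---|
| Anonymous (2026) | Noise and ODE hypotheses | Borkar–Meyn: boundedness via a scaled ODE, martingale convergence, ODE tracking |
| Robbins–Siegmund route | Conditional mean-square recursion | Construct a supermartingale, apply Doob's convergence theorem, identify the limit |
| This note | Mean-square recursion | Cube $h_{k+1}\le h_k+L\alpha_k$ and sum |

For the error bounds, we use the standard combination of an orthogonality relation with Pythagoras' theorem (see Tsitsiklis and Van Roy, 1997; Scherrer, 2010, for TD bounds of this type). Our Lemma 4.1 is the bilinear form of an operator-norm estimate in Appendix B.2 of Anonymous (2026), and is related to Wielandt's inequality (see Lin and Sinnamon, 2012). What we add is its direct proof and the observation that it also covers the reversible case. The short calculation behind Lemma 4.4 is due to Anonymous (2026) and is repeated for completeness.

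## 3 The Interpolated Equation and Its Update

For $\eta\in[0,1]$, put
$$A_\eta:=I-(1-\eta)\gamma P,\qquad B_\eta:=\eta\Psi+(1-\eta)\Phi=A_\eta\Psi .$$
The interpolated equation is
$$M_\eta w_\eta=b_\eta,\qquad M_\eta:=B_\eta^\top D\Phi,\qquad b_\eta:=B_\eta^\top DR. \tag{1}$$
Since $\Phi=A\Psi$ and $R=AQ$, all $x,w\in\mathbb R^d$ satisfy
$$x^\top M_\eta x=\langle A\Psi x,A_\eta\Psi x\rangle,\qquad x^\top(b_\eta-M_\eta w)=\langle A(Q-\Psi w),A_\eta\Psi x\rangle. \tag{2}$$

**Algorithm 1** (Anonymous, 2026). The inputs are $\eta$, a vector $w_0\in\mathbb R^d$ and a sequence of numbers $\alpha_k\in[0,1]$. At step $k$, independently of the past, draw $(s_k,a_k)\sim\mu$, $s_k'\sim\mathcal P(\cdot\mid s_k,a_k)$ and $a_k'\sim\pi(\cdot\mid s_k')$. Write $r_k=r(s_k,a_k,s'_k)$, $\phi_k=\phi(s_k,a_k)$, $\psi_k=\psi(s_k,a_k)$ and $\psi'_k=\psi(s'_k,a'_k)$. Set $w_{k+1}=w_k+\alpha_kg_k$, where
$$g_k:=(1-\eta)\,\phi_k\big(r_k-\phi_k^\top w_k\big)+\eta\,\psi_k\big(r_k+(\gamma\psi_k'-\psi_k)^\top w_k\big).$$

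Because $\gamma P\Psi-\Psi=-\Phi$, averaging over the fresh sample gives
$$\mathbb E[g_k\mid w_k]=B_\eta^\top D(R-\Phi w_k)=b_\eta-M_\eta w_k. \tag{3}$$

## 4 Approximation Error and Stability

We first state the error bounds for the solution of (1), and then the convergence theorem for Algorithm 1. The two subsections can be read independently.

### 4.1 Approximation Error: One Inequality for Both Cases

**Lemma 4.1.** *If $T$ is nonexpansive and $p,q\in[0,1]$, then for all $u,v$,*
$$\langle u-pTu,\;v-qTv\rangle\ \ge\ (1+pq)\langle u,v\rangle-(p+q)\|u\|\,\|v\|.$$

See Appendix A.1 for the proof. Applied to the first identity in (2), the lemma shows that (1) is uniquely solvable. Applied to the second, it bounds the error. Let $w^*$ minimize $\|Q-\Psi w\|$.

**Proposition 4.2** (Error bounds; Anonymous, 2026). *Let $\eta\in[0,1]$.*

*(i) If $\mu^\top P=\mu^\top$, then (1) has exactly one solution, and*
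$$\|Q-\Psi w_\eta\|^2\le\kappa^{\rm stat}_\eta\,\|Q-\Psi w^*\|^2,\qquad \kappa_\eta^{\rm stat}:=\frac{[1+(1-\eta)\gamma^2]^2}{(1-\gamma^2)[1-(1-\eta)^2\gamma^2]}. \tag{4}$$
*This factor decreases strictly with $\eta$.*

*(ii) If also $DP=P^\top D$, then the largest eigenvalue $\nu_{\max}$ of $A$ lies in $[1-\gamma,1+\gamma]$. Put $f_\eta(\nu):=(1-\eta)\nu^2+\eta\nu$ and $\xi_\eta:=f_\eta(\nu_{\max})/f_\eta(1-\gamma)\ge1$. The factor in (4) can be replaced by*
$$\kappa_\eta:=\frac{(\xi_\eta+1)^2}{4\xi_\eta}\le\kappa_\eta^{\rm stat},$$
*which decreases strictly with $\eta$ unless $\nu_{\max}=1-\gamma$.*

Appendix A.2 proves both parts through a single bound, (6). That bound holds whenever $P=(1-\theta)I+\theta T$ with $\theta\in[0,1]$ and $T$ nonexpansive.

**Remark 4.3.** Bound (6) also improves (4) for lazy chains that are not reversible. Suppose $\mu$ is stationary and every diagonal entry of $P$ is at least $1-\theta$, where $0<\theta<1$. Then $T=I+(P-I)/\theta$ is stochastic and preserves $\mu$, so it is nonexpansive.

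### 4.2 Stability: Convergence Without Martingales

Here $\mu$ need not be stationary. Define
$$\mathcal N:=\{y\in\mathrm{col}(\Psi):\langle y,Ay\rangle<0\},\qquad c(y):=\frac{\|Ay\|^2}{-\langle y,Ay\rangle},\qquad c^*:=\inf_{y\in\mathcal N}c(y).$$
The threshold is $\eta^*:=c^*/(1+c^*)$, read as $1$ when $\mathcal N$ is empty.

**Lemma 4.4** (Threshold; Anonymous, 2026). *The form $x^\top M_\eta x$ is nonnegative for all $x$ exactly when $\eta\le\eta^*$. It is positive for all $x\ne0$ when $\eta<\eta^*$.*

**Theorem 4.5** (Convergence; Anonymous, 2026). *If $0\le\eta<\eta^*$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then the iterates of Algorithm 1 converge to $w_\eta$ almost surely.*

Appendices A.3 and A.4 contain the proofs. The idea is as follows. Write $e_k=w_k-w_\eta$. The mean-square recursion shows that $\sum\alpha_k|e_k|^2$ is almost surely finite, so the error is small infinitely often. The truncated error $h_k=\min(1,|e_k|)$ rises by at most $O(\alpha_k)$ per step. Its cube therefore rises by at most $O(\alpha_k|e_k|^2+\alpha_k^2)$, which is summable. Once the error is small at a late time, it must stay small.

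**Remark 4.6.** The method does not depend on bounded samples. It also works for unbiased noise with conditional variance $O(1+|w_k|^2)$, the condition checked in the original proof. Appendix A.5 gives the modification, which Theorem 4.5 does not need.

## 5 Conclusion

The convergence theorem of Anonymous (2026) follows from a second-moment estimate and a pathwise inequality for the truncated error. The only passage from expectations to sample paths is the fact that a nonnegative random variable with finite mean is almost surely finite. Together with Lemma 4.1, this gives an elementary proof of both sides of the stability–approximation tradeoff.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

By homogeneity, assume $\|u\|=\|v\|=1$. Expanding $\|T(u-v)\|^2\le\|u-v\|^2$ gives
$$\langle u,v\rangle-\langle Tu,Tv\rangle\le\frac{1-\|Tu\|^2}{2}+\frac{1-\|Tv\|^2}{2}\le(1-\|Tu\|)+(1-\|Tv\|).$$
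Both terms on the right are nonnegative, and $pq\le\min(p,q)$. Hence
$$\begin{aligned}
(1+pq)\langle u,v\rangle-\langle u-pTu,v-qTv\rangle
&=p\langle Tu,v\rangle+q\langle u,Tv\rangle+pq\big(\langle u,v\rangle-\langle Tu,Tv\rangle\big)\\
&\le p\|Tu\|+q\|Tv\|+p(1-\|Tu\|)+q(1-\|Tv\|)\\
&=p+q.\qquad\square
\end{aligned}$$

### A.2 Proof of Proposition 4.2

Suppose $P=(1-\theta)I+\theta T$ with $\theta\in[0,1]$ and $T$ nonexpansive. For $\beta\in[0,1)$,
$$I-\beta P=(1-\beta+\beta\theta)\big(I-\rho(\beta)T\big),\qquad \rho(\beta):=\frac{\beta\theta}{1-\beta+\beta\theta}\in[0,\beta]. \tag{5}$$
Thus $A$ and $A_\eta$ are positive multiples of $I-pT$ and $I-qT$, where $p:=\rho(\gamma)$ and $q:=\rho((1-\eta)\gamma)$.

By (2) and Lemma 4.1 with $u=v=\Psi x$, the form $x^\top M_\eta x$ is at least a positive multiple of $(1-p)(1-q)\|\Psi x\|^2$. So $M_\eta$ is invertible.

Now let $u:=Q-\Psi w_\eta$. Its orthogonal projection onto $\mathrm{col}(\Psi)$ is $v:=\Psi(w^*-w_\eta)$, so $\langle u,v\rangle=\|v\|^2$. By (2), $\langle Au,A_\eta v\rangle=0$, and Lemma 4.1 gives $\|v\|\le\frac{p+q}{1+pq}\|u\|$. Since $\|Q-\Psi w^*\|^2=\|u\|^2-\|v\|^2$, we obtain
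$$\|Q-\Psi w_\eta\|^2\le K(p,q)\,\|Q-\Psi w^*\|^2,\qquad K(p,q):=\frac{(1+pq)^2}{(1-p^2)(1-q^2)}. \tag{6}$$
The function $K$ is strictly increasing in each argument on $[0,1)^2$. By (5), $K(p,q)\le K(\gamma,(1-\eta)\gamma)=\kappa_\eta^{\rm stat}$. If $\theta>0$, then $\rho$ is strictly increasing, so $K(p,q)$ decreases strictly with $\eta$. It remains to choose $\theta$.

*(i)* Jensen's inequality and stationarity give $\|Pz\|^2\le\sum_{i,j}\mu_iP_{ij}z_j^2=\|z\|^2$ for every vector $z$. Take $\theta=1$ and $T=P$. Then $\rho(\beta)=\beta$, and (6) is (4).

*(ii)* Now $P$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with spectrum in $[-1,1]$. Write its least eigenvalue as $1-2\theta$, so that $\theta\in[0,1]$ and $\nu_{\max}=1-\gamma+2\gamma\theta$. If $\theta=0$, then $P=I$ and we take $T=I$. Otherwise $T:=I+(P-I)/\theta$ is self-adjoint with spectrum in $[-1,1]$, hence nonexpansive. The identities
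$$f_\eta(1-\gamma t)=(1-\gamma t)\big(1-(1-\eta)\gamma t\big),\qquad \frac{1-\beta(1-2\theta)}{1-\beta}=\frac{1+\rho(\beta)}{1-\rho(\beta)},$$
with $t=1-2\theta$ and $t=1$, give $\xi_\eta=\frac{(1+p)(1+q)}{(1-p)(1-q)}\ge1$. Substituting yields $\kappa_\eta=K(p,q)$. $\square$

### A.3 Proof of Lemma 4.4

Let $x\neq0$ and $y=\Psi x$, so that $Ay=\Phi x\ne0$. Since $A_\eta=(1-\eta)A+\eta I$, identity (2) reads
$$x^\top M_\eta x=(1-\eta)\|Ay\|^2+\eta\langle y,Ay\rangle .$$
If $y\notin\mathcal N$, this is nonnegative, and it is positive when $\eta<1$. If $y\in\mathcal N$, it has the sign of $\frac{c(y)}{1+c(y)}-\eta$. For nonempty $\mathcal N$, the infimum of these fractions is $\eta^*$. Both claims follow. $\square$

### A.4 Proof of Theorem 4.5

By Lemma 4.4, there is $\lambda>0$ with $x^\top M_\eta x\ge\lambda|x|^2$ for all $x$. In particular, $w_\eta$ exists and is unique. Put $e_k:=w_k-w_\eta$, so that $e_{k+1}=e_k+\alpha_kg_k$. There are finitely many possible samples, and for each of them $g_k$ is a fixed affine function of $e_k$. Hence $m_k:=\mathbb E|e_k|^2$ is finite, and some constant $L$ satisfies
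$$|g_k|\le L\max(1,|e_k|)\quad\text{for all }k. \tag{7}$$

**Sum.** By (3), $\mathbb E[e_k^\top g_k]=-\mathbb E[e_k^\top M_\eta e_k]\le-\lambda m_k$. For all large $k$ we have $L^2\alpha_k\le\lambda$, and therefore
$$m_{k+1}\le m_k-2\lambda\alpha_km_k+L^2\alpha_k^2(1+m_k)\le m_k-\lambda\alpha_km_k+L^2\alpha_k^2. \tag{8}$$
Summing gives $\mathbb E\sum_k\alpha_k|e_k|^2=\sum_k\alpha_km_k<\infty$. So $\sum_k\alpha_k|e_k|^2<\infty$ on almost every sample path. Fix such a path.

**Cube.** Let $h_k:=\min(1,|e_k|)$. Then
$$h_{k+1}\le h_k+L\alpha_k .$$
This is trivial if $|e_k|\ge1$, and otherwise follows from (7) and the triangle inequality. Cubing gives
$$h_{k+1}^3\le h_k^3+\delta_k,\qquad \delta_k:=3L\alpha_k|e_k|^2+3L^2\alpha_k^2+L^3\alpha_k^3,$$
where $\sum_k\delta_k<\infty$. Consequently, for every $n$,
$$\limsup_{k\to\infty}h_k^3\le h_n^3+\sum_{k\ge n}\delta_k. \tag{9}$$
Since $\sum\alpha_k=\infty$ and $\sum\alpha_kh_k^2<\infty$, some subsequence of $h_n$ tends to zero. Along it, the right side of (9) tends to zero. Thus $h_k\to0$, that is, $w_k\to w_\eta$. $\square$

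### A.5 Proof of Remark 4.6

Keep (3), but replace (7) by $\mathbb E[|g_k|^2\mid w_k]\le L^2\max(1,|e_k|)^2$. Each $m_k$ is finite by induction and (8) is unchanged, so again $\sum\alpha_km_k<\infty$. We have $|h_{k+1}-h_k|\le\alpha_k|g_k|$, and Taylor's formula on $[0,1]$ gives
$$h_{k+1}^3\le h_k^3+\delta_k,\qquad\delta_k:=3\alpha_kh_k^2|g_k|+3\alpha_k^2|g_k|^2.$$
Conditional Cauchy–Schwarz and the inequality $h_k^2\max(1,|e_k|)\le|e_k|^2$ yield
$$\mathbb E\,\delta_k\le3L\alpha_km_k+3L^2\alpha_k^2(1+m_k).$$
This is summable, so $\sum\delta_k<\infty$ almost surely, and (9) finishes the proof as before. $\square$
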